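# EXPONENTIALLY ACCURATE NORMAL INFERENCE IN NONLINEAR MODELS WITH BOUNDED, ANALYTIC MOMENT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $p$-dimensional parameter that is identified by bounded, analytic moment conditions and can be estimated at the usual rate. The distribution of the data is otherwise unknown and may be discrete. We construct a randomized estimator that, apart from a very small error in total variation, is normally distributed around the true parameter. Its reported covariance matrix is at most $1+\varepsilon$ times the efficient one. If $p$ is fixed, the error is at most $Cn\exp(-cn\varepsilon^3)$. Under growth conditions on the moment functions, the exponent is divided by $p^2$ when $p$ increases. In models with finitely many sub-Gaussian indices, the error is exponentially small in a power of $n$ whenever $p=O(n^b)$ with $b<1$. For a mean vector whose standardized observations have squared length at most $B$, the exponent is $n\varepsilon^3/B$. This is optimal up to a factor of $\log(1/\varepsilon)$ when $B\ge\max(2p,16)$ and $\varepsilon$ is small but at least $(B/n)^{1/3}$. Every exact procedure for the normal model inherits these error bounds. Examples are intervals of nearly oracle length when the non-zero parameters are large, and intervals conditional on a model selected from the estimator when they are arbitrary.

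## 1. INTRODUCTION

This paper asks how accurate inference can be made in the model

(1.1) $\quad Eg(X,\theta_0)=0.$

Here $g$ is a known function with values in $\mathbb R^q$, $\theta_0\in\mathbb R^p$ is unknown, and the data are $n$ independent copies of $X$. The dimensions $p\le q$ may increase with $n$. Maximum likelihood, nonlinear regression, and generalized method of moments (GMM) estimation all lead to (1.1).

Horowitz and Rafi (2023) show that the bootstrap gives symmetrical confidence intervals with coverage error $O(n^{-2})$ in sparse nonlinear models. Their argument needs no expansion of the penalized estimator. It shows that a feasible statistic equals an ideal one, the oracle statistic, except on a very unlikely event. Two limitations remain. The oracle statistic is itself only approximately pivotal, so the coverage error is a power of $n$ however rarely selection fails. In addition, the non-zero parameters must be large. Without such a condition, intervals that treat the selected model as the true one are not uniformly valid (Leeb and Pötscher 2005).

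We address both limitations by choosing a different ideal statistic, a vector that is exactly normal. We construct an estimator $T$ and a matrix $\hat V$ such that, except on a very unlikely event,

(1.2) $\quad T=\theta_0+n^{-1/2}\hat V^{1/2}Z\quad$ and $\quad\hat V\preceq(1+\varepsilon)V.$

In (1.2), $Z\sim N(0,I_p)$ is independent of $\hat V$, and $V$ is the asymptotic covariance matrix of the efficient GMM estimator. We assume that $g$ is bounded and analytic in $\theta$, that its Jacobian and covariance matrix have full rank, and that a preliminary estimator with the usual rate is available. We do not assume sparsity, symmetry, Cramér's condition, or a parametric form for the distribution of $X$.

If $p$ is fixed, (1.2) fails with probability at most $Cn\exp(-cn\varepsilon^3)$. Under the growth conditions of Appendix A, we can let $\varepsilon\to0$ and keep this probability exponentially small in a power of $n$ when $p=O(n^b)$. This holds for $b<1/2$ in general and for $b<1$ in sub-Gaussian index models. We also prove that the dependence on $\varepsilon^3$ is optimal up to a logarithm and that, for a mean vector, so is the dependence on the dimension.

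Because (1.2) concerns the whole vector $T$, it applies to procedures that are not smooth and have no Edgeworth expansion. Examples are the post-selection intervals of Berk et al. (2013); Fithian, Sun, and Taylor (2014); and Lee et al. (2016), whose finite-sample guarantees were derived for normal data.

The closest work on accuracy after selection is that of Horowitz and Rafi (2023) and, for linear models, Chatterjee and Lahiri (2013). Bootstrap iteration attains any fixed polynomial order for smooth statistics of fixed dimension (Hall and Martin 1988). Romano and Wolf (2000) give efficient intervals for a bounded mean that never undercover but may overcover. Tian and Taylor (2018); Perry, Panigrahi, and Witten (2026); and Shen, Gregory, and Huang (2026) obtain asymptotically valid post-selection inference without normal data. Lin et al. (2024) and Chang and Kuchibhotla (2026) use bias corrections to obtain normal limits for functionals when the dimension is large.

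In the language of Le Cam (1964), (1.2) bounds the deficiency of the sample relative to a normal experiment. The available bounds for multinomial and Poisson data with matched variances are polynomial (Carter 2002, Ouimet 2020). The closest exponential bounds we know are those of Lou, Bresler, and Pananjady (2024). They turn an observation from a known location family, such as the Laplace, into a normal one, with an error that is exponentially small in the variance of the output. Here the distribution is unknown, the model is nonlinear, and the variance is nearly efficient. We know of no earlier result with these features.

The main new tool is a pair of multipliers derived from a Brownian first-passage time. It resembles the multipliers of the wild bootstrap (Mammen 1993), but it removes higher-order cumulants instead of reproducing them. Several other devices are borrowed:

- Completing a random variance with normal noise is familiar from martingale limit theory (Bolthausen 1982).
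- Our sequential unbiased estimator follows Girshick, Mosteller, and Savage (1946) and is related to Bernoulli factories (Nacu and Peres 2005).
- Branching representations of nonlinear equations are used by McKean (1975).
- We split normal vectors by adding noise, as in Rasines and Young (2023), and use Stefanski's (1989) correction for normal measurement error.

Section 2 presents the method and applies it to model selection. Section 3 gives the lower bound, and Section 4 concludes. Appendix A contains the assumptions, and Appendix B contains the proofs and examples.

## 2. THE METHOD

Section 2.1 fixes notation. Section 2.2 constructs the estimator and states its properties. Section 2.3 treats inference after model selection.

### 2.1 *Notation*

Let $\|\cdot\|$ denote the Euclidean norm of a vector or the operator norm of a matrix or multilinear map. Write $A\preceq A_1$ if $A_1-A$ is positive semidefinite, and let $d_{TV}$ denote total variation distance. The letter $Z$ denotes a standard normal vector that is independent of everything defined before it. Define

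$$G(\theta)=Eg(X,\theta),\quad J=E\nabla g(X,\theta_0),\quad \Omega=Eg(X,\theta_0)g(X,\theta_0)',\quad V=(J'\Omega^{-1}J)^{-1}.$$

Let $\bar g_m(\theta)$ be the average of $g(X_i,\theta)$ over $m$ observations.

An *estimator* is a pair $(T,\hat V)$, with $\hat V$ positive definite, that is computed from the sample and independent random numbers. Its error is

(2.1) $\quad\Delta_\varepsilon=d_{TV}\big[(\hat V,T),\,(\hat V,\theta_0+n^{-1/2}\hat V^{1/2}Z)\big]+P\big[\hat V\not\preceq(1+\varepsilon)V\big].$

By coupling, (1.2) can be made to hold with probability at least $1-\Delta_\varepsilon$.

The assumptions involve a fixed constant $\kappa$ and a number $B\ge1$ that measures the size of $\|g\|^2$. Typically $B$ is proportional to $q$. The letters $c$ and $C$ denote positive constants that depend at most on $\kappa$ and may change between occurrences.

### 2.2 *Description and Properties of the Method*

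Let $0<\eta\le1$, $a=1+\eta$, and $\gamma=\eta/(1+\eta)$. Let $k$ have the generalized inverse Gaussian density

(2.2) $\quad w(k)=\dfrac{a^2}{(2\pi k^5)^{1/2}}\exp\Big[-\dfrac{(a-\gamma k)^2}{2k}\Big],\quad k>0,$

and set $z=a-\gamma k$. One can generate $k$ by drawing $a^2/\chi_3^2$ and accepting the draw with probability $\exp(-\gamma^2k/2)$.

Let $W_1,W_2,\dots$ be independent copies of a vector $W$, and let $\Sigma$ be a known upper bound on $EWW'$. Independently, draw $N\sim\text{Poisson}(\lambda)$ and copies $(z_i,k_i)$ of $(z,k)$. Define the *compensated average*

(2.3) $\quad\displaystyle\mathcal G(\lambda,\eta,\Sigma)=\frac1\lambda\Big\{\sum_{i=1}^Nz_iW_i+\Big[(1+4\eta)\lambda\Sigma-\sum_{i=1}^Nk_iW_iW_i'\Big]^{1/2}Z\Big\}.$

Set $\mathcal G=0$ if the matrix in square brackets is not positive semidefinite.

The motivation for (2.2) is the identity $E\exp(\mathrm iuz+u^2k/2)=1+\mathrm iu$ for $|u|\le\gamma$. Each observation therefore contributes a factor to the characteristic function that is linear in $W_i$. The expectation of this factor depends only on $EW$, and a Poisson number of such factors produces an exact shift. Lemma B.2 makes this rigorous. It shows that $\mathcal G$ is exponentially close to $N[EW,(1+4\eta)\Sigma/\lambda]$.

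The estimator is computed in four steps. The first three use disjoint parts of the sample.

Step 1: Use a small part of the sample to obtain estimates $\bar\theta$, $\bar J$, and $\bar\Omega$. Set

(2.4) $\quad\bar V=(\bar J'\bar\Omega^{-1}\bar J)^{-1},\qquad M=\bar V\bar J'\bar\Omega^{-1}.$

Step 2: Use most of the sample to form the compensated average of $W_i=-Mg(X_i,\bar\theta)$. It estimates $\mu=-MG(\bar\theta)$.

Step 3: Use another small part of the sample to generate a normal estimate of the linearization error $\theta_0-\bar\theta-\mu$ whose variance is known and small. Section B.2 does this for general models and Section B.3 for index models.

Step 4: Let $T$ be the sum of $\bar\theta$ and the results of Steps 2 and 3. Let $\hat V/n$ be the sum of their nominal covariance matrices.

The matrix $\hat V$ depends only on Step 1. If it is undefined or singular, set $\hat V=I$. If any step cannot be completed with the observations allotted to it, set $T=0$.

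Step 3 is unnecessary for a mean, where $g(X,\theta)=X-\theta$. Let $\mathcal P(p,B)$ be the class of distributions on $\mathbb R^p$ with mean $\theta_0$ and non-singular covariance matrix $V$, both unknown, such that $(X-\theta_0)'V^{-1}(X-\theta_0)\le B$ almost surely.

**Theorem 2.1**: Let $0<\varepsilon\le1$. There is an estimator such that, for every $B$ and every distribution in $\mathcal P(p,B)$,

$$\Delta_\varepsilon\le Cn\exp(-cn\varepsilon^3/B).$$

The constants are universal. ∎

**Theorem 2.2**: Let $0<\varepsilon\le1$. There is an estimator such that, for every distribution satisfying assumptions 1–3 of Appendix A,

$$\Delta_\varepsilon\le Cn\exp(-cn\varepsilon^3/B^2).\quad∎$$

Models of fixed dimension have $B=1$. If $B$ is proportional to $p$ and $p^2\log n=o(n)$, Theorem 2.2 gives asymptotic efficiency with an error smaller than every power of $n$. The next theorem permits much larger $p$ when each observation depends on $\theta$ through finitely many indices.

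**Theorem 2.3**: There is an estimator such that, for every distribution satisfying assumptions 1, 2, and 3I of Appendix A,

$$\Delta_\varepsilon\le Cn^C\exp[-c(n/B)^{1/10}]\quad\text{with}\quad\varepsilon=C(B/n)^{1/10}.\quad∎$$

In these models, therefore, $B(\log n)^{10}=o(n)$ suffices. Section B.6 verifies all the assumptions of Theorems 2.2 and 2.3 for the logit model with $B=p$. It also treats random coefficients logit and probit models.

### 2.3 *Model Selection and Small Parameters*

Let $\hat A=\mathcal A(T,\hat V)$ be a set of indices chosen by any measurable rule. For example, one may minimize $(\theta-T)'\hat V^{-1}(\theta-T)$ plus a SCAD penalty and threshold the result.

We use the conditional interval of Lee et al. (2016) and Fithian, Sun, and Taylor (2014). Let $v_j$ be the $j$'th column of $\hat V$ divided by $\hat V_{jj}$. Let $F_\vartheta$ be the distribution function of $N(\vartheta,\hat V_{jj}/n)$ conditioned on the set

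$$\{t:\mathcal A[T+(t-T_j)v_j,\hat V]=\hat A\}.$$

Define $\mathcal C_j=\{\vartheta:\alpha/2\le F_\vartheta(T_j)\le1-\alpha/2\}$. Set $\mathcal C_j=\mathbb R$ if the conditioning set is null.

For the oracle interval, choose $\hat A=\{j:|T_j|\ge\tau\}$ for some $\tau>0$ and put $Q=\hat V^{-1}$. Let $\mathcal C_j^O$ be the usual normal interval, one-sided or two-sided, based on the estimate $(Q_{\hat A\hat A})^{-1}(QT)_{\hat A}$ and the covariance matrix $(nQ_{\hat A\hat A})^{-1}$. Let it be empty if $j\notin\hat A$. Let $A_0$ be the support of $\theta_0$.

**Corollary 2.4**: (i) For every $\theta_0$, every $j$, and every $A$ with $P(\hat A=A)>0$,

$$\big|P(\theta_{0j}\in\mathcal C_j\mid\hat A=A)-(1-\alpha)\big|\le\Delta_\varepsilon/P(\hat A=A).$$

(ii) Suppose that $|\theta_{0j}|\ge2\tau$ for all $j\in A_0$. Then for $j\in A_0$,

(2.5) $\quad\displaystyle\big|P(\theta_{0j}\in\mathcal C_j^O)-(1-\alpha)\big|\le\Delta_\varepsilon+2p\exp\Big[-\frac{n\tau^2}{2(1+\varepsilon)\max_\ell V_{\ell\ell}}\Big].$

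Moreover, except with probability at most the right-hand side of (2.5), $\hat A=A_0$ and $(Q_{A_0A_0})^{-1}$ is at most $1+\varepsilon$ times the efficient asymptotic covariance matrix of the oracle model. ∎

Part (i) concerns the true parameter, not a pseudo-true value. It allows any number of components to be close to zero.

Part (ii) can be compared with the $O(n^{-2})$ error of Horowitz and Rafi (2023), whose threshold is proportional to $n^{-1/4+\zeta}$ with $\zeta>0$. Take that threshold, $B=O(n^b)$, and $\varepsilon=1/\log n$. The interval then has asymptotically at most oracle length and coverage error $O[\exp(-n^\beta)]$. Any $\beta<\min(1-2b,\,1/2+2\zeta)$ is allowed under Theorem 2.2 when $b<1/2$. Any $\beta<(1-b)/10$ is allowed under Theorem 2.3 when $b<1$.

The full model need not satisfy our assumptions if selection uses separate data. Suppose that some rule recovers $A_0$ from $\varepsilon n$ observations with probability $1-\pi_n$, where $\varepsilon\le1/2$. Suppose also that the oracle model satisfies assumptions 1–3 with $B=1$. Applying Theorem 2.2 to the selected model and the remaining observations gives coverage error at most $\pi_n+Cn\exp(-cn\varepsilon^3)$, whatever the value of $p$.

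## 3. A LOWER BOUND

The exponent in Theorem 2.1 is a property of the problem and not only of the method.

**Theorem 3.1**: There are universal constants $\varepsilon_0>0$ and $C$ with the following property. If $B\ge\max(2p,16)$ and $(B/n)^{1/3}\le\varepsilon\le\varepsilon_0$, then every estimator satisfies

$$\sup_{\mathcal P(p,B)}\Delta_\varepsilon\ge\exp\Big[-C\,\frac{n\varepsilon^3}{B}\log\frac1\varepsilon\Big].\quad∎$$

The proof uses the mean of a binary variable. For $p=1$ and fixed $B$, this is a special case of Theorem 2.2. Thus the exponent $n\varepsilon^3$ for nonlinear models of fixed dimension is also optimal up to the logarithm.

Two more consequences follow because $\Delta_\varepsilon$ is non-increasing in $\varepsilon$. Suppose that $\max(2p,16)\le B=o(n)$. First, the worst-case error is at least a power of $B/n$ if $\varepsilon\le(B/n)^{1/3}$. Some inflation of the variance is therefore necessary. Second, one can have both $\varepsilon\to0$ and an error smaller than every power of $n$, uniformly over $\mathcal P(p,B)$, if and only if $B\log n=o(n)$.

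## 4. CONCLUSIONS

Asymptotic refinements usually correct a critical value for the non-normality of an estimator, one order at a time. In regular models with bounded, analytic moment functions, the non-normality can instead be removed from the estimator. A proportional increase of $\varepsilon$ in the variance buys an error that is exponentially small in $n\varepsilon^3$ when the dimension is fixed, and this exchange is essentially the best possible.

The results have limits. The estimator is randomized, and the conditional guarantee applies to selection based on that estimator. We do not claim that $B^2$ in Theorem 2.2 or the power $1/10$ in Theorem 2.3 is sharp. The compensated average is easy to compute, but Step 3 is elaborate and its constants are large. We have not investigated its numerical performance.

# APPENDIX A

This appendix states the assumptions of Theorems 2.2 and 2.3. The numbers $\kappa\ge1$ and $B\ge1$ and the estimators in assumption 2 are known. The letters $u$ and $v$ denote arbitrary real unit vectors.

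A.1 *Assumptions for Theorem 2.2*

**Assumption 1**: (i) $X_1,\dots,X_n$ are independent copies of $X$, and (1.1) holds. (ii) The $p$ singular values of $J$ and the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$.

**Assumption 2**: For each $m\ge\kappa B$, there is an estimator $\tilde\theta_m$ based on $m$ observations such that $P[\|\tilde\theta_m-\theta_0\|\le\kappa(B/m)^{1/2}]\ge3/4$.

Define $\mathcal N=\{\theta\in\mathbb C^p:\|\theta-\theta_0\|<1/(\kappa B^{1/2})\}$.

**Assumption 3**: (i) For each $x$, $g(x,\cdot)$ extends holomorphically to $\mathcal N$. For $\theta\in\mathcal N$, $\|g(x,\theta)\|\le\kappa B^{1/2}$ and $E|u'g(X,\theta)|^2\le\kappa$. (ii) For $m\ge B^2$,

$$E\|\nabla\bar g_m(\theta_0)-J\|\le\kappa(B/m)^{1/2}\quad\text{and}\quad E\sup_{\theta\in\mathcal N}\|\nabla^2\bar g_m(\theta)\|\le\kappa.$$

Assumption 1(ii) is strong identification. Assumption 2 asks for the usual rate with probability only $3/4$, and the estimator may be penalized or not. If $p$ and $q$ are fixed, assumption 3 holds with $B=1$ whenever $g$ is bounded and holomorphic on a fixed complex neighborhood of $\theta_0$. This follows from Cauchy's inequalities.

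Some restriction on tails is unavoidable (Bahadur and Savage 1956). In a conditional moment model, unbounded covariates can be trimmed without disturbing (1.1).

A.2 *Alternative Assumption for Theorem 2.3*

**Assumption 3I**: (i) $g(x,\theta)=\Psi[x,D(x)'\theta]$, where $D(x)$ is a known $p\times d$ matrix and $d\le\kappa$. In addition, $\|D(x)\|\le\kappa B^{1/2}$ and $E\exp[\|D(X)'v\|^2/\kappa]\le2$. (ii) For each $x$, $\Psi(x,\cdot)$ extends holomorphically to $\{t\in\mathbb C^d:\|t-D(x)'\theta_0\|<1/\kappa\}$, and $\|\Psi\|\le\kappa B^{1/2}$ there. The supremum $e_u(x)$ of $|u'\Psi(x,t)|$ over this ball satisfies $E\exp[e_u(X)^2/\kappa]\le2$.

Under either set of assumptions, $p\le q\le\kappa\operatorname{tr}\Omega\le\kappa^3B$.

# APPENDIX B

Sections B.1–B.3 prove Theorems 2.1–2.3. Section B.4 proves Corollary 2.4, Section B.5 proves Theorem 3.1, and Section B.6 gives examples.

We use the following consequence of the matrix Bernstein inequality (Tropp 2012). Let $\bar\Xi$ be the average of $m$ independent copies of a $p_1\times p_2$ matrix $\Xi$. Suppose that $\|\Xi\|$, $\|E\Xi\Xi'\|$, and $\|E\Xi'\Xi\|$ are at most $CB$. Then

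(B.0) $\quad P(\|\bar\Xi-E\Xi\|>t)\le(p_1+p_2)\exp(-cmt^2/B),\quad0<t\le1.$

We analyze each step as if its supply of observations were unlimited and then add the probability that the supply is exhausted. Because $\Delta_\varepsilon\le2$, we may assume that the exponents in the upper bounds exceed any given constant.

## B.1 PROOF OF THEOREM 2.1

Put $s=\gamma^2/2$.

**Lemma B.1**: The function $w$ in (2.2) is a probability density, and $Ee^{sk}\le1+(1+2\eta)s$. Let $K\ge1$ and let $F:\mathbb R\to[0,1]$ be measurable. Define $H(y,t)=EF[y+(K-t)^{1/2}Z]$ for $0\le t\le K$. Then

(B1.1) $\quad\big|E[H(z,k)I(k\le K)]-H(0,0)-\partial_yH(0,0)\big|\le10e^{-sK}.$

*Proof*: Start a Brownian motion at $x<a$ and stop it when it meets the line $a-\gamma t$. The stopping time has density

$$f_x(t)=\frac{a-x}{(2\pi t^3)^{1/2}}\exp\Big[-\frac{(a-x-\gamma t)^2}{2t}\Big].$$

Let $\phi_K$ be the $N(0,K)$ density. The paths that have not stopped by time $K$ have density

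$$p_x(y)=\phi_K(y-x)\big\{1-\exp[-2(a-x)(a-\gamma K-y)/K]\big\},\quad y<a-\gamma K.$$

By the strong Markov property,

$$H(x,0)=\int_0^KH(a-\gamma t,t)f_x(t)\,dt+\int_{-\infty}^{a-\gamma K}F(y)p_x(y)\,dy.$$

Apply $1+\partial_x$ at $x=0$. Differentiation under the integrals is justified by dominated convergence. Because $\gamma+1/a=1$,

$$(1+\partial_x)f_x(t)|_{x=0}=(1-1/a-\gamma+a/t)f_0(t)=(a/t)f_0(t)=w(t).$$

Because $ue^{-au}\le1$ for $u\ge0$, we also have $|(1+\partial_x)p_x(y)|\le(2+|y|/K)\phi_K(y)$ at $x=0$. Bound the indicator of $y<a-\gamma K$ by $\exp[\gamma(a-\gamma K-y)]$. The second integral then contributes at most

$$e^{\eta-sK}E\big[2+|K^{-1/2}Z-\gamma|\big]\le3.5e^{1-sK}\le10e^{-sK}.$$

This proves (B1.1). Taking $F=1$ and $K\to\infty$ shows that $w$ integrates to one. Finally,

$$Ee^{sk}=e^\eta\int_0^\infty a^2(2\pi k^5)^{-1/2}e^{-a^2/(2k)}dk=\frac{e^\eta}{1+\eta}.$$

The inequality $e^\eta-1-\eta\le(\eta^2/2)(1+\eta/2)$ gives $Ee^{sk}-1\le s(1+\eta)(1+\eta/2)\le s(1+2\eta)$. Q.E.D.

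**Lemma B.2**: Let $W\in\mathbb R^p$ have mean $\mu$. Suppose that $\Sigma$ is positive definite, $EWW'\preceq\Sigma$, $W'\Sigma^{-1}W\le B$, and $\lambda\ge1$. Then

$$d_{TV}\big\{\mathcal G(\lambda,\eta,\Sigma),\,N[\mu,(1+4\eta)\Sigma/\lambda]\big\}\le(p+12\lambda)\exp[-\eta^3\lambda/(8B)].$$

*Proof*: A linear transformation reduces the problem to $\Sigma=I$. Put $K=\eta\lambda/B$. The bound exceeds one if $K<1$, so assume that $K\ge1$.

Let the triples $(W_i,z_i,k_i)$ arrive at the times $t_i$ of a Poisson process with rate one. Define

$$S_t=\sum_{t_i\le t}z_iW_i,\qquad R_t=(1+4\eta)\lambda I-\sum_{t_i\le t}k_iW_iW_i'.$$

Fix a measurable $F:\mathbb R^p\to[0,1]$, and set $\mathcal H(y,R)=EF(y+R^{1/2}Z)$ for $R\succeq0$.

If $R\succeq\eta\lambda I$, then $R-KWW'\succeq0$. Condition on $W$ and apply Lemma B.1 to the function $x\mapsto\mathcal H(y+xW,R-KWW')$. The corresponding $H(x,t)$ is $\mathcal H(y+xW,R-tWW')$. Averaging over $W$ gives

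(B1.2) $\quad\big|E[\mathcal H(y+zW,R-kWW')I(k\le K)]-\mathcal H(y,R)-\mu'\nabla_y\mathcal H(y,R)\big|\le10e^{-sK}.$

Let $\sigma$ be the first arrival time at which $k_i>K$ or $R_t\not\succeq\eta\lambda I$. For $t\le\sigma\wedge\lambda$, define

$$U_t=\mathcal H[S_t+(\lambda-t)\mu,R_t],$$

except that $U_\sigma=0$ if the last multiplier exceeds $K$. Between arrivals, $U_t$ has derivative $-\mu'\nabla_y\mathcal H$. By (B1.2), the expected jump per unit time cancels this derivative up to $10e^{-sK}$. Therefore,

$$|EU_{\sigma\wedge\lambda}-U_0|\le10\lambda e^{-sK}.$$

The number $U_0$ is the expectation of $F$ under $N[\lambda\mu,(1+4\eta)\lambda I]$. On the event $\sigma>\lambda$, $U_\lambda$ is the conditional expectation of $F(\lambda\mathcal G)$ given the arrivals. Hence the distance in the lemma is at most $10\lambda e^{-sK}+P(\sigma\le\lambda)$.

The probability that some multiplier up to time $\lambda$ exceeds $K$ is at most $\lambda e^{-sK}Ee^{sk}\le2\lambda e^{-sK}$. Next, convexity and $\|W\|^2\le B$ give

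$$\exp(skWW'/B)\preceq I+(e^{sk}-1)WW'/B.$$

Thus $\|E\exp(skWW'/B)\|\le1+(1+2\eta)s/B$. Apply the Golden–Thompson inequality one summand at a time, as in Ahlswede and Winter (2002), and average over $N$. The result is

$$E\operatorname{tr}\exp\Big(\frac sB\sum_{i\le N}k_iW_iW_i'\Big)\le p\exp[(1+2\eta)s\lambda/B].$$

By Markov's inequality, $\|\sum_{i\le N}k_iW_iW_i'\|>(1+3\eta)\lambda$ with probability at most $pe^{-sK}$. Outside this event, $R_t\succeq\eta\lambda I$ for all $t\le\lambda$. The lemma follows because $sK\ge\eta^3\lambda/(8B)$. Q.E.D.

*Proof of Theorem 2.1*: Let $\eta=\varepsilon/C_0$ for a large constant $C_0$. Let $\bar\theta$ and $\bar V$ be the sample mean and covariance matrix of the first $n_1=\lceil\eta n\rceil$ observations, with divisor $n_1$. Put

$$\Sigma=\frac{1+\eta}{1-2\eta}\bar V,\qquad\lambda=\frac{n-n_1}{1+\eta},\qquad\hat V=\frac{n(1+4\eta)}{\lambda}\Sigma.$$

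Let $T=\bar\theta+\mathcal G(\lambda,\eta,\Sigma)$, where $W_i=X_i-\bar\theta$ for the remaining observations.

By equivariance we may take $\theta_0=0$ and $V=I$. Note that $p\le B$. By (B.0), $\|\bar\theta\|\le\eta$ and $(1-2\eta)I\preceq\bar V\preceq(1+\eta)I$ except with probability $Cp\exp(-cn\eta^3/B)$. Conditional on such a first subsample,

$$EWW'\preceq(1+\eta)I\preceq\Sigma,\qquad W'\Sigma^{-1}W\le4B,\qquad\hat V\preceq(1+C\eta)I.$$

Moreover, $P(N>n-n_1)\le\exp(-\lambda\eta^2/3)$. Apply Lemma B.2 conditional on the first subsample, which determines $\hat V$. Q.E.D.

## B.2 PROOF OF THEOREM 2.2

The first lemma is a standard device (see Hsu and Sabato 2016).

**Lemma B.3**: Suppose that each of $L$ independent points in a metric space is within distance $\rho$ of a target with probability at least $3/4$. Define their *median* as the one among them that is the center of the smallest closed ball containing more than half of them. The median is within $3\rho$ of the target with probability at least $1-e^{-L/8}$.

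*Proof*: By Hoeffding's inequality, more than half of the points are within $\rho$ of the target with the stated probability. The smallest ball then has radius at most $2\rho$ and contains one of those points. Q.E.D.

**Lemma B.4**: Let $h_1,h_2,\dots$ be independent copies of a random element of a separable Banach space with mean $\bar h$ and norm $\|\cdot\|_*$. Put $S_t=h_1+\dots+h_t$. Suppose that $\|h_1\|_*\le C_1m$ and $E\|S_m\|_*\le C_1m$. Then one can generate $\tilde h$ such that

$$E\tilde h=\bar h\quad\text{and}\quad\|\tilde h\|_*\le40C_1.$$

The construction uses $2\ell+2$ blocks of $m$ observations, where $P(\ell=j)\le(3/4)^j$.

*Proof*: In a block, let $\sigma$ be the first $t\le m$ for which $\|S_t\|_*>9C_1m$, or $m$ if there is none. Then $\|S_\sigma\|_*\le10C_1m$. Jensen's inequality gives $\|\bar h\|_*\le C_1$. Doob's inequality for $\|S_t-t\bar h\|_*$ therefore gives $P(\sigma<m)\le1/4$. Hence $\pi\equiv E(1-\sigma/m)\le1/4$, and Wald's identity gives $ES_\sigma=m(1-\pi)\bar h$.

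A new block yields a coin with success probability $\pi$ if we declare success with probability $1-\sigma/m$. Toss such coins until failures first outnumber successes, and let $\ell$ be the number of successes. If $c_j$ is the $j$'th Catalan number, then

$$P(\ell=j)=c_j\pi^j(1-\pi)^{j+1}\le(3/4)^j.$$

Set $Y=c_{\ell+1}/c_\ell=(4\ell+2)/(\ell+2)\le4$. For $\pi>0$,

$$EY=\frac{P(\ell\ge1)}{\pi(1-\pi)}=\frac1{1-\pi},$$

and $Y=1$ if $\pi=0$. Take $\tilde h=YS_\sigma/m$, with $S_\sigma$ computed from a separate block. Q.E.D.

*Proof of Theorem 2.2*: Let $\eta=\varepsilon/C_0$, where the large constant $C_0$ is chosen last. Put

$$m=\lceil B^2/\eta^2\rceil,\qquad r=(B/m)^{1/2}\le\eta B^{-1/2},\qquad L=\lfloor\eta n/m\rfloor.$$

We may assume that $L$ is large. Then $L\ge cn\eta^3/B^2$ and $Lm\ge\eta n/2$. Reserve four subsamples, each consisting of $L$ blocks of size $m$.

*Preliminary estimates.* Let $\bar\theta$ be the median of the estimates $\tilde\theta_m$ from the first subsample. By Lemma B.3, $\|\bar\theta-\theta_0\|\le3\kappa r$ except with probability $e^{-L/8}$. Condition on such a value. Assumption 3 gives

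(B2.1) $\quad E\|\bar g_m(\bar\theta)\|\le Cr,\qquad E\|\nabla\bar g_m(\bar\theta)-J\|\le Cr.$

Let $\bar J$ be the median of the matrices $\nabla\bar g_m(\bar\theta)$ from the second subsample. By Markov's inequality and Lemma B.3, $\|\bar J-J\|\le Cr$ except with probability $e^{-L/8}$.

Cauchy's formula shows that the $j$'th Taylor coefficient of $t\mapsto u'g(X,\theta_0+tv)$ has $L_2$ norm at most $\kappa^{1/2}(\kappa B^{1/2})^j$. Hence $u'[g(X,\bar\theta)-g(X,\theta_0)]$ has $L_2$ norm at most $CrB^{1/2}\le C\eta$. It follows that $\Omega_1\equiv Eg(X,\bar\theta)g(X,\bar\theta)'$ satisfies $\|\Omega_1-\Omega\|\le C\eta$. Let $\bar\Omega$ be the sample analog of $\Omega_1$ in the third subsample. By (B.0), $\|\bar\Omega-\Omega_1\|\le\eta$ except with probability $2qe^{-cL}$.

From now on, condition on preliminary estimates that satisfy these bounds. By (2.4) and assumption 1(ii),

(B2.2) $\quad M\bar J=I,\quad\|M\|\le C,\quad\|\bar V-V\|\le C\eta,\quad M\Omega_1M'\preceq(1+C\eta)\bar V.$

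*A fixed-point equation.* Let $\rho_0=1/(4\kappa B^{1/2})$. On the complex ball $\|\delta\|\le\rho_0$, define

$$h_x(\delta)=\delta-Mg(x,\bar\theta+\delta),\qquad\bar h=Eh_X.$$

Then $\bar h(0)=\mu$, and $\delta^*=\theta_0-\bar\theta$ is a fixed point of $\bar h$. Use the norm

$$\|h\|_*=\frac{\|h(0)\|+\|\nabla h(0)\|}{r}+\sup_{\|\delta\|\le\rho_0}\|\nabla^2h(\delta)\|.$$

For small $\eta$, the points $\bar\theta+\delta$ lie within half the radius of $\mathcal N$. Cauchy's inequalities give $\|h_x\|_*\le C(B/r+B^{3/2})\le Cm$. By (B2.1), (B2.2), and assumption 3(ii), the average of $m$ copies of $h_X$ has expected norm at most $C$.

Lemma B.4 therefore supplies independent maps $\tilde h$ with mean $\bar h$ and $\|\tilde h\|_*\le C_2$. Let $\tilde h_j=\nabla^j\tilde h(0)/j!$. Cauchy's inequalities and the polarization formula give

(B2.3) $\quad\|\tilde h_0\|\le C_2r,\qquad\|\tilde h_1\|\le C_2r,\qquad\|\tilde h_j\|\le C_2e^j\rho_0^{2-j}\quad(j\ge2).$

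*An unbiased solution.* Define a random vector $U$ recursively. Draw $j\ge0$ with probability $\pi_j=(2/3)3^{-j}$. Draw a new $\tilde h$ and $j$ independent copies $U_1,\dots,U_j$ of $U$. Set

$$U=\tilde h_j[U_1,\dots,U_j]/\pi_j,\qquad U^+=U\cdot I(j\ge1).$$

The mean number of offspring is $1/2$, so the recursion terminates almost surely.

Put $\rho=r\max(3C_2/2,3\kappa)$ and suppose that all $\|U_i\|\le\rho$. If $j=0$, then $\|U\|\le\rho$. If $j\ge1$, then (B2.3) gives $\|U\|\le C_3r^2\le\rho$ for small $\eta$, because $3e\rho/\rho_0\le C\eta\le1$. Induction over the tree shows that $\|U\|\le\rho$ and $\|U^+\|\le C_3r^2$.

Independence and multilinearity give $EU=\bar h(EU)$. On the real ball of radius $\rho$, $\|\nabla\bar h\|\le C(r+\rho)<1$. Thus $\bar h$ has at most one fixed point in this ball, which contains $\delta^*$. Therefore $EU=\delta^*$ and

$$EU^+=\theta_0-\bar\theta-\mu.$$

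*Step 3.* The size of the tree has a finite exponential moment, because the tree is subcritical with geometric offspring. The number of blocks used at each vertex also has one. Hence the number $Y_0$ of blocks needed for one draw of $U^+$ satisfies $Ee^{c_0Y_0}\le2$ for a universal $c_0>0$.

Set $\lambda_3=c_0L/2$ and form $\mathcal G(\lambda_3,1,C_3^2r^4I)$ from copies of $U^+$. The fourth subsample is exhausted with probability at most $\exp(\lambda_3-c_0L)=e^{-c_0L/2}$. Apply Lemma B.2 with $1$ in place of $B$. The result is within $Cne^{-cL}$ of a normal vector with mean $\theta_0-\bar\theta-\mu$ and covariance matrix

$$\frac{5C_3^2r^4}{\lambda_3}I\preceq\frac{C\eta^2}{mL}I\preceq\frac{C\eta}{n}I.$$

*Steps 2 and 4.* Use the remaining $n_2\ge(1-4\eta)n$ observations with $\lambda=n_2/(1+\eta)$ and $\Sigma=(1+C\eta)\bar V$. By (B2.2), Lemma B.2 applies to $W=-Mg(X,\bar\theta)$ with $CB$ in place of $B$. The error, including the probability of exhaustion, is at most $Cn\exp(-cn\eta^3/B)$.

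The results of Steps 2 and 3 are conditionally independent. Consequently, $T$ is conditionally within $Cne^{-cL}$ of $N(\theta_0,\hat V/n)$, where $\hat V\preceq(1+C\eta)V$. Choose $C_0$ so that $C\eta\le\varepsilon$. Q.E.D.

## B.3 PROOF OF THEOREM 2.3

Let $c_1\le1/2$ be a small constant that is chosen below. Put

$$K=\lfloor c_1(n/B)^{1/10}\rfloor,\qquad m=\lfloor n/K^3\rfloor,\qquad r=K^{-3}.$$

The theorem is trivial unless $K$ exceeds both $\log n$ and a large constant, so assume that it does. Then $BK^7/m\le2c_1^{10}\le1$, and hence $mr^2\ge BK$. Call a quantity *negligible* if it is at most $Cn^Ce^{-cK}$. Write $\approx$ for negligible total variation distance.

We use Lemma B.2 in the following form. Suppose that $W=W^\circ$ except with negligible probability. Suppose also that $\|W^\circ\|\le\omega B^{1/2}$, $EW^\circ W^{\circ\prime}\preceq\omega^2I$, and $\|EW-EW^\circ\|/\omega$ is negligible. If $cBK\le\lambda\le m/2$, then at most $m$ observations give

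(B3.1) $\quad\mathcal G(\lambda,1,\omega^2I)\approx N(EW,5\omega^2I/\lambda).$

*Preliminary estimates.* Let $\bar\theta$ be the median of $K$ copies of $\tilde\theta_m$. Except with negligible probability, $\delta^*=\theta_0-\bar\theta$ satisfies $\|\delta^*\|\le3\kappa r$. Condition on such a value.

The set of $x$ for which $\|D(x)'\delta^*\|>K^{-2}$ has probability at most $2e^{-cK^2}$. For the analysis, redefine $\Psi$ as zero on this set. This changes the procedure with negligible probability. It changes $G(\theta_0)$, $J$, and $\Omega$ by at most $CBe^{-cK^2}\le e^{-K}$.

Let $\Psi_j(x)$ be the $j$'th Taylor coefficient of $\Psi(x,\cdot)$ at $D(x)'\bar\theta$, regarded as a symmetric multilinear map. Write $\Psi_j[t^j]$ for its value when all arguments equal $t$. Cauchy's inequalities and polarization give

(B3.2) $\quad\|\Psi_j\|\le C^{j+1}B^{1/2},\qquad\|u'\Psi_j\|\le C^je_u.$

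It follows that $E\Psi_1D'$ and $E\Psi_0\Psi_0'$ are within $CK^{-2}$ of $J$ and $\Omega$. Let $\bar J$ and $\bar\Omega$ be their sample analogs from $m$ new observations. By (B.0), the sampling errors are at most $r$ except with negligible probability. Condition on this event. Then (B2.2) holds with $\eta=1/K$ and $\Omega_1=E\Psi_0\Psi_0'$.

Define

$$\mu=-ME\Psi_0,\qquad\Gamma=I-ME\Psi_1D',\qquad f(y)=-M\sum_{j=2}^KE\Psi_j[(D'y)^j],$$

and $h(y)=\mu+\Gamma y+f(y)$. We have $\|\Gamma\|\le Cr$. By (1.1) and (B3.2), $\|h(\delta^*)-\delta^*\|\le Ce^{-K}$. For $\|y\|\le6\kappa r$, (B3.2) and the sub-Gaussian moment bounds give

$$\|\nabla f(y)\|\le\sum_{j=2}^KC^j(rj^{1/2})^{j-1}\le Cr.$$

Thus $h$ maps the ball $\|y-\delta^*\|\le3\kappa r$ into itself with Lipschitz constant at most $1/2$. The iterates $\delta_0=0$, $\delta_{i+1}=h(\delta_i)$ remain in this ball, and $\|\delta_{K+1}-\delta^*\|$ is negligible.

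Apply (B3.1) to $W=-M\Psi_0$ with $\lambda=m/2$. This generates $N(\mu,s^2I/2)$ up to a negligible error, where $s^2=C/m$ is known. The next lemma allows the iteration to be carried out on normal observations of the iterates.

**Lemma B.5**: Let $Y\sim N(y,s^2I)$, where $y$ is unknown and $\|y\|\le6\kappa r$. From $Y$ and $(K+2)m$ new observations, one can generate $\tilde Y\approx N[\Gamma y+f(y),\tilde s^2I]$, where $\tilde s^2\le CK^{-4}s^2$ is known.

*Proof*: The vectors $Y^\pm=Y\pm sZ$ are independent and distributed as $N(y,2s^2I)$. We use $Y^+$ for $f(y)$ and $Y^-$ for $\Gamma y$.

*The nonlinear term.* Take a Poisson number of observations with mean $\lambda=c_2r^2m$. Stack the matrices $D(X_i)'$ to form $\mathbf D$. By (B.0), $\|\mathbf D\|^2\le C\lambda$ except with negligible probability. If $c_2$ is small, this implies that $2s^2\mathbf D\mathbf D'\preceq r^2I$.

Add an independent $N(0,r^2I-2s^2\mathbf D\mathbf D')$ vector to $\mathbf DY^+$. Up to a negligible error, the blocks of the sum are

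$$t_i=D(X_i)'y+r\xi_i,$$

where the $\xi_i$ are independent $N(0,I_d)$ vectors that are independent of the observations. Thus each observation has its own independent measurement of its indices.

Let $E_\zeta$ denote expectation over $\zeta\sim N(0,I_d)$, and define the real vectors

$$W_i=-M\sum_{j=2}^KE_\zeta\Psi_j(X_i)[(t_i+\mathrm ir\zeta)^j].$$

The law of $\xi_i+\mathrm i\zeta$ is invariant under multiplication by complex numbers of modulus one. Therefore $EW_i=f(y)$.

Let $W^\circ$ equal $W$ if $\|t\|\le CrK^{1/2}$ and zero otherwise. The excluded event has probability at most $Ce^{-K}$. By (B3.2), $E\|W\|^2\le CB$, so the mean changes negligibly. Also by (B3.2), the conditions of (B3.1) hold with $\omega=Cr^2K$. We obtain a normal estimate of $f(y)$ whose covariance matrix is $I$ times $5\omega^2/\lambda\le Cr^2K^2/m\le CK^{-4}s^2$.

*The linear term.* Define

$$\mathcal E=\begin{pmatrix}0&\Gamma\\\Gamma'&0\end{pmatrix}.$$

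Let $\mathcal E_X$ be the same matrix with $I-M\Psi_1(X)D(X)'$ in place of $\Gamma$. Fix $v=(v_1',v_2')'$ with $\|v\|\le\rho$. Except with probability $4e^{-K}$, both $\|D'v_2\|$ and $\|\Psi_1'M'v_1\|$ are at most $C\rho K^{1/2}$. Truncate $W=\mathcal E_Xv$ to this event. Because $\|W\|\le CB\rho$ always, (B3.1) applies with $\omega=C\rho K^{1/2}$ and $\lambda=m/2$. Thus $m$ observations implement the random map

(B3.3) $\quad v\mapsto\mathcal Ev+(C_4K\rho^2/m)^{1/2}Z,\qquad\|v\|\le\rho,$

with an error that is negligible uniformly in $v$ and $\rho$.

Except with negligible probability, $\|Y^-\|\le6\kappa r+Cs(p+K)^{1/2}\le Cr$. Apply (B3.3) with $v_1=0$, $v_2=Y^-$, and $\rho=Cr$, and keep the first $p$ components. Up to a negligible error, the result has distribution

(B3.4) $\quad N(\Gamma y,\ 2s^2\Gamma\Gamma'+\sigma^2I),$

where $\sigma^2\le CK^{-5}s^2$ is known. It remains to offset the unknown matrix $\Gamma\Gamma'$.

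Put $\mathcal F=2K^2\mathcal E$, so that $\|\mathcal F\|\le1/2$. By (B3.3), we can implement $v\mapsto\mathcal Fv+\beta^{1/2}Z$ for $\|v\|\le C(BK)^{1/2}$, where $\beta=CBK^6/m$ is known. The constant in $\beta$ does not depend on $c_1$. Choose $c_1$ so that $\beta K\le1/4$. The function

$$\varphi(x)=\Big(1-\frac{x^2}2-\beta\sum_{j<K}x^{2j}\Big)^{1/2}$$

is then holomorphic and bounded by 2 on the unit disc. Its Taylor coefficients are real and satisfy $|\varphi_j|\le2$.

Let $Z_0,\dots,Z_K$ be independent standard normal vectors. Consider the recursion

$$u_K=\varphi_KZ_K,\qquad u_j=\varphi_jZ_K+\mathcal Fu_{j+1}+\beta^{1/2}Z_j\quad(j=K-1,\dots,0).$$

Each $u_j$ is normal with mean zero and covariance matrix at most $17I$. Its norm is therefore at most $C(BK)^{1/2}$ except with probability $e^{-K}$. Coupling one step at a time shows that $Km$ observations implement the recursion with negligible error.

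The covariance matrix of $u_0$ is

$$\Big(\sum_{j\le K}\varphi_j\mathcal F^j\Big)^2+\beta\sum_{j<K}\mathcal F^{2j}.$$

This is within $C2^{-K}$ of $I-\mathcal F^2/2$, which is at least $7I/8$. Hence $u_0\approx N(0,I-\mathcal F^2/2)$. The first $p$ components of $K^{-2}su_0$ are therefore negligibly far from $N(0,K^{-4}s^2I-2s^2\Gamma\Gamma')$. Adding them to (B3.4) removes $\Gamma\Gamma'$. Adding the independent estimate of $f(y)$ gives $\tilde Y$. Q.E.D.

*Proof of Theorem 2.3*: Start with $Y_0=sZ\sim N(\delta_0,s^2I)$. Given $Y_i\approx N(\delta_i,s^2I)$, apply Lemma B.5. Add a new $N(\mu,s^2I/2)$ estimate and independent $N[0,(s^2/2-\tilde s^2)I]$ noise. The sum is $Y_{i+1}\approx N(\delta_{i+1},s^2I)$. The errors add across iterations and remain negligible.

After $K$ iterations, apply Lemma B.5 once more. This is Step 3. It estimates $\delta_{K+1}-\mu$ with variance $\tilde s^2\le C/(Kn)$ in each component. At most $CK^2m\le Cn/K$ observations have been used.

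Carry out Step 2 on the rest as in Section B.2, with $\eta=1/K$. Its error is at most $Cn\exp[-cn/(K^3B)]$, which is negligible. Conditionally on the preliminary estimates, $T\approx N(\bar\theta+\delta_{K+1},\hat V/n)$ with $cI\preceq\hat V\preceq(1+C/K)V$. Replacing the mean with $\theta_0$ costs at most $Cn^{1/2}\|\delta_{K+1}-\delta^*\|$, which is negligible. Q.E.D.

## B.4 PROOF OF COROLLARY 2.4

Call the model in which $T=\theta_0+n^{-1/2}\hat V^{1/2}Z$ the normal model.

Part (i): In the normal model, $T_j$ and $T-T_jv_j$ are independent conditional on $\hat V$. Conditional on $\hat V$, $T-T_jv_j$, and $\hat A=A$, the distribution function of $T_j$ is $F_{\theta_{0j}}$. Hence

$$I(\hat A=A)\,[I(\theta_{0j}\in\mathcal C_j)-(1-\alpha)]$$

has mean zero in the normal model. Its range has length at most one, so its actual mean is at most $\Delta_\varepsilon$ in absolute value. Divide by $P(\hat A=A)$.

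Part (ii): In the normal model, the interval computed with $A_0$ in place of $\hat A$ has exact coverage. We have $\hat A=A_0$ if $\max_j|T_j-\theta_{0j}|<\tau$. A union bound on the event $\hat V\preceq(1+\varepsilon)V$ gives (2.5). On that event,

$$(Q_{A_0A_0})^{-1}\preceq(1+\varepsilon)[(J'\Omega^{-1}J)_{A_0A_0}]^{-1}.$$

The inverse on the right is the efficient covariance matrix of the oracle model. Q.E.D.

## B.5 PROOF OF THEOREM 3.1

The idea is that an accurately normal estimator of a binomial mean would give a non-negative polynomial a negative expectation. Throughout, $\varepsilon_0$ is sufficiently small.

*Reduction to a binomial model.* Let $\pi_0=4/B$ and $\pi_t=\pi_0e^t/(1-\pi_0+\pi_0e^t)$. Under $P_t$, let the first component of $X$ be Bernoulli with mean $\pi_t$, and let the others be independent random signs. For $|t|\le\varepsilon$ we have $2/B\le\pi_t\le1/2$, so $P_t\in\mathcal P(p,B)$.

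Let $S$ be the number of successes minus $n\pi_0$. Put $\nu=n\pi_0(1-\pi_0)$ and $\Lambda(t)=\log E_0e^{tS}$. Then $3n/B\le\nu\le4n/B$, so $\nu\varepsilon^3\ge3$. Uniformly for small complex $t$,

(B5.1) $\quad\Lambda(t)=\nu[t^2/2+(1-2\pi_0)t^3/6+O(|t|^4)].$

Let $\delta$ be the supremum in the theorem, and put $\sigma^2=(1+3\varepsilon)\nu$. Under $P_t$, the inequality $\hat V\preceq(1+\varepsilon)V$ implies that $n\hat V_{11}\le(1+\varepsilon)e^{|t|}\nu\le\sigma^2$. Therefore

$$U=n(T_1-\pi_0)+(\sigma^2-n\hat V_{11})_+^{1/2}Z$$

is within $\delta$ of $N[\Lambda'(t),\sigma^2]$ in total variation under $P_t$, for every real $|t|\le\varepsilon$.

*The moments implied by exact normality.* Define $\psi(s)=\Lambda(-s)+s\Lambda'(-s)+\sigma^2s^2/2$. By (B5.1),

$$\psi(s)=\nu[3\varepsilon s^2/2+(1-2\pi_0)s^3/3+O(|s|^4)].$$

Let $s_*=-12\varepsilon$. Because $1-2\pi_0\ge1/2$, we have $\psi(s_*)\le-\nu\varepsilon^3\le-3$. In addition, $|\psi(s)|\le C\nu\varepsilon^3$ for $|s|\le24\varepsilon$.

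Write $e^{\psi(s)}=\sum_ja_js^j$. Then $a_0=1$, $a_1=0$, and $|a_js_*^j|\le2^{-j}\exp(C\nu\varepsilon^3)$. Hence there is an even integer $K$ with $\nu\varepsilon^3\le K\le C\nu\varepsilon^3$ such that

(B5.2) $\quad\sum_{j=2}^Ka_js_*^j\le-1/2.$

*The actual moments.* Set $L=K\log(1/\varepsilon)$ and $t_0=(L/\nu)^{1/2}$. Then $\varepsilon^{3/2}\le t_0\le\varepsilon$. Let $\bar U$ be $U$ clipped at $\pm C_5L/t_0$, where $C_5\ge10$ is chosen below. Suppose, for a contradiction, that $\delta\le e^{-2C_5L}$.

For complex $|s|,|t|\le t_0$, define the holomorphic functions

$$F(s,t)=E_0\exp[s\bar U+tS-\Lambda(t)],\qquad F_0(s,t)=\exp[s\Lambda'(t)+\sigma^2s^2/2].$$

On this set, $|\Lambda|\le L$ and $|F_0|\le e^{3L}$.

For real $t$, $F(s,t)=E_te^{s\bar U}$. Under $N[\Lambda'(t),\sigma^2]$, clipping changes the expectation of $e^{sU}$ by at most $2e^{-C_5L}Ee^{2t_0|U|}\le4e^{(8-C_5)L}$. Thus for real $t$,

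$$|F-F_0|\le2\delta e^{C_5L}+4e^{(8-C_5)L}\le e^{(10-C_5)L}.$$

For complex $t$, $|F(s,t)|\le e^{2L}F(\operatorname{Re}s,\operatorname{Re}t)\le2e^{5L}$. Hence $|F-F_0|\le e^{7L}$.

Fix $s$ and apply the two-constants theorem to the upper and lower halves of the disc $|t|\le t_0$. At points with $|t|\le t_0/2$, the harmonic measure of the diameter is at least a universal constant $\vartheta>0$. At these points,

$$|F-F_0|\le\exp\{[\vartheta(10-C_5)+7]L\}\le e^{-2L}$$

if $C_5$ is a sufficiently large universal constant.

Now take $t=-s$ and multiply by $e^{\Lambda(-s)}$. This gives

$$\big|E_0e^{s(\bar U-S)}-e^{\psi(s)}\big|\le e^{-L},\qquad|s|\le t_0/2.$$

By Cauchy's inequalities,

(B5.3) $\quad\displaystyle\Big|\sum_{j=2}^K\Big[\frac{E_0(\bar U-S)^j}{j!}-a_j\Big]s_*^j\Big|\le Ke^{-L}(24\varepsilon^{-1/2})^K\le(48\varepsilon^{1/2})^K<\frac12.$

The polynomial $\sum_{j=2}^Kx^j/j!$ is non-negative on $\mathbb R$. Indeed, it vanishes with its derivative at zero, and its second derivative is a Taylor polynomial of $e^x$ of even degree, which is positive. But (B5.2) and (B5.3) show that its expectation at $x=s_*(\bar U-S)$ is negative. Therefore $\delta>e^{-2C_5L}$. Q.E.D.

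## B.6 EXAMPLES OF MODELS THAT SATISFY THE ASSUMPTIONS

**Example 1**: A logit model of increasing dimension. Let $P(Y=1\mid X)=F(X'\theta_0)$, where $F$ is the logistic distribution function, and let $g=X[Y-F(X'\theta)]$. Assume that $\|\theta_0\|\le C$, $\|X\|\le Cp^{1/2}$, $EXX'\succeq cI$, and $E\exp[c(u'X)^2]\le2$ for all unit $u$. We show that assumptions 1, 2, 3, and 3I hold with $B=p$ and a large $\kappa$.

Assumptions 1 and 2: By the Paley–Zygmund and Chebyshev inequalities, the sets $\{|u'X|\ge c,\ |X'\theta|\le C\}$ have probability bounded away from zero for suitable constants. This holds uniformly over unit $u$ and $\|\theta-\theta_0\|\le1$, and it gives assumption 1(ii).

These sets form a class of Vapnik–Chervonenkis dimension $O(p)$. If $m\ge Cp$, their sample frequencies are therefore bounded away from zero with probability at least $7/8$. The average log-likelihood is then strongly concave on $\|\theta-\theta_0\|\le1$. With probability at least $7/8$, $\|\bar g_m(\theta_0)\|\le C(p/m)^{1/2}$. Hence the maximum likelihood estimator satisfies assumption 2.

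Assumptions 3(i) and 3I: These hold because $F$ is holomorphic and bounded on the strip $|\operatorname{Im}t|\le2$. Take $D=X$ and note that $e_u\le C|u'X|$.

Assumption 3(ii): The first inequality is the usual bound for the sample covariance matrix of sub-Gaussian vectors (Vershynin 2018, Theorem 4.7.1). For the second, Hölder's inequality gives

$$\sup_{\mathcal N}\|\nabla^2\bar g_m\|\le C\sup_um^{-1}\sum_i|u'X_i|^3.$$

The cube root of the average is a seminorm in $u$. The supremum is therefore at most 8 times the maximum over a $1/2$-net with at most $5^p$ points. Because $|u'X|^3\le Cp^{1/2}(u'X)^2$, we have $E\exp(c|u'X|^3/p^{1/2})\le1+Cp^{-1/2}$. The expected maximum is thus at most $C(1+p^{3/2}/m)$, which is bounded for $m\ge p^2$.

**Example 2**: Logit and probit models with normal random coefficients. Let $F$ be the logistic or standard normal distribution function, and let

$$P(Y=1\mid X)=\int F(X_1'\beta_1+X_2'b)\,\phi(b;\beta_2,\Sigma)\,db.$$

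Here $\phi$ is a normal density of fixed dimension, and the eigenvalues of the true $\Sigma$ are bounded away from zero and infinity. Let $X_1$ satisfy the conditions on $X$ in Example 1. Assume that the true choice probabilities are bounded away from zero and one.

The indices are $X_1'\beta_1$ and the distinct entries of $(\beta_2,\Sigma)$. The function $F$ is bounded and holomorphic on a strip. Near the true values, $\phi$ is holomorphic in $(\beta_2,\Sigma)$ and has an integrable envelope. Hence the choice probability is bounded and holomorphic in the indices on a ball whose radius does not depend on $X$. It stays away from zero and one on a smaller ball.

The score is therefore $D(X)$ times a bounded holomorphic function of the indices. Assumption 3I holds with $B=p$, and assumption 3 holds with $B=1$ if $p$ is fixed. Assumptions 1(ii) and 2 remain hypotheses in this example. They require a well-conditioned information matrix and an estimator with the usual rate.
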